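# Minimax Covariate Adjustment in Randomized Experiments by Higher-Order U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Wang, Liu and Zhang derived the design-based bias and variance of a second-order U-statistic, motivated by higher-order influence functions (HOIF), that adjusts for $p$ covariates in a completely randomized experiment with $n$ units. When $p/n\to\alpha\in(0,1)$, their estimator can be less precise than the unadjusted one. We construct optimal estimators for this regime. For arbitrary covariates, a single exactly unbiased estimator asymptotically matches both their variance and every guarantee, stated through the population $R^2$, that any estimator can give. When the hat matrix is incoherent, we compute the minimax variance among U-statistics of each order, and among all estimators, in closed form. From order three onward, our estimators then improve their leading variance by a factor strictly below one, uniformly in the outcomes. No outcome model is assumed.

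**Keywords:** Covariate adjustment, Design-based inference, Higher-order influence functions, Minimax estimation

## 1 Introduction

Randomization makes the sample mean of a treatment arm unbiased, and baseline covariates offer a way to reduce its variance. With a fixed number of covariates, the interacted regression of Lin (2013) does so without an outcome model and without asymptotic loss.

Much recent work extends this conclusion to growing $p$. Up to logarithmic factors, Lei and Ding (2021) allow $p=o(n^{2/3})$, Chiang et al. (2023) allow $p=o(n^{3/4})$, and Song (2025) reaches any fixed exponent below one. Chang et al. (2024) and Abadie et al. (2025) give exactly unbiased adjustments. Gu et al. (2025) treat covariate-adaptive designs with $p=o(n)$, and Jiang et al. (2023) allow $p\asymp n$ under a linear model.

The closest papers to ours are Lu, Yang and Wang (2025) and Zhao, Wang, Liu and Zhang (2024), the latter abbreviated ZWLZ. The first proves asymptotic normality of a debiased estimator when $p\asymp n$. The second identifies that estimator, and several others, as second-order instances of the HOIF construction of Robins et al. (2008). Theorem 1 of ZWLZ gives the bias and variance of the basic second-order estimator. If $p=o(n)$, the variance is that of the infeasible best linear adjustment. If $p\asymp n$, it can exceed the unadjusted variance. These analyses leave two questions: how small can the variance be when $p\asymp n$, and do orders above two help?

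Sharp design-based minimax results have recently been obtained for bounded outcomes (Aronow and Lopatto, 2026; Hull, 2026; Sudijono et al., 2026). To our knowledge, neither they nor other existing work answers these two questions.

### Main contributions and organization

Like ZWLZ, we study the treatment-specific mean under complete randomization.

1. For every sequence of covariate matrices with $p/n\to\alpha\in(0,1)$, one exactly unbiased estimator is asymptotically at least as precise as the unadjusted estimator and the estimators of ZWLZ and Lu et al. It is also adaptively minimax among all estimators, including biased and nonlinear ones (Theorem 1).
2. Under an incoherence condition on the hat matrix, we find the exact minimax variance at every order $m$, and over all estimators. Chain-shaped HOIF statistics attain it without knowledge of $R^2$. For $m\ge3$ the improvement over ZWLZ is strict and uniform in the outcomes (Theorem 2).

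Section 2 sets up the problem, Section 3 explains the construction, Section 4 states the theorems, and Section 5 concludes. All proofs are in the Appendix.

## 2 Notation and Basic Setup

### Notation

For $y\in\mathbb R^n$, let $y_c=y-\bar y\mathbf 1$. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $(k)_j=k(k-1)\cdots(k-j+1)$. The diagonal part of a matrix $A$ is $\operatorname{diag}A$.

A sequence of $n\times n$ matrices is *bounded* if its operator norms are bounded. It is *negligible* if, in addition, its squared Frobenius norms are $o(n)$. We write $A\simeq B$ if $A-B$ is negligible, and $A\precsim B$ if $A\preceq B+E$ for a symmetric negligible $E$. Negligibility is preserved by sums, by multiplication with bounded sequences, and by taking the diagonal part. Bounded sequences of rank $o(n)$ are negligible, and negligible sequences have trace $o(n)$.

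### Basic Setup

The covariates and the potential outcomes $y=y(1)\in\mathbb R^n$ are fixed, and the target is $\bar\tau=\bar y$. Let $H$ be the orthogonal projection onto the span of the centered covariates, so that $H\mathbf 1=0$, and let $p$ be its rank.

**Assumption 1.** The treated set $S$ is a uniformly random subset of $[n]$ of size $n_1=n-n_0$. Moreover, $n_1/n\to\pi\in(0,1)$ and $p/n\to\alpha\in(0,1)$.

Put $r=(1-\pi)/\pi$, $\beta=\alpha(1-\alpha)$ and $W=H-\alpha I$. Then
$$W^2=\beta I+(1-2\alpha)W. \tag{1}$$
The population $R^2$ and the variance of the unadjusted estimator are
$$R^2(y)=\frac{\|Hy\|^2}{\|y_c\|^2},\qquad V_0(y)=\frac{n_0}{n_1}\,\frac{\|y_c\|^2}{n(n-1)},$$
where $R^2=0$ for constant $y$.

For bounded outcomes, Theorem 1 of ZWLZ states that their estimator has bias $O(1/n)$ and variance $\nu(y)+o(1/n)$. With $H^\circ=H-\operatorname{diag}H$, their formula can be written as
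$$\nu(y)=V_0(y-H^\circ y)+\frac{n_0^2}{n_1^2n^2}\sum_{i<j}H_{ij}^2(y_i+y_j)^2. \tag{2}$$
Their centered variant, which equals the estimator of Lu et al., has leading variance $\nu^\dagger(y)=\nu(y_c)$.

An *estimator* is any measurable function of the observed data and independent auxiliary randomness. Our estimators do not use control outcomes. Competitors may use them, but their guarantees must hold for every $y(0)$, and we evaluate them at $y(0)=0$.

**Definition 1.** Let $N(y)=(n\sum_iy_i^4)^{1/2}$. A sequence of estimators *attains* the bound $G_n(y)$ if there are numbers $\eta_n\to0$ such that, for all large $n$,
$$\mathbb E(\hat\tau-\bar\tau)^2\le G_n(y)+\eta_nN(y)/n^2\qquad\text{for every }y\in\mathbb R^n.$$
A *risk curve* is a continuous function $g:[0,1]\to[0,\infty)$. To attain $g$ means to attain $g(R^2(y))V_0(y)$.

The remainder is $o(1/n)$ whenever $n^{-1}\sum_i y_i^4$ is bounded, and hence under the assumptions of ZWLZ. We will use $\|y\|^2\le N(y)$ and $\max_iy_i^2\le N(y)/\sqrt n$.

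HOIF estimators are usually U-statistics conditionally on a preliminary fit. Our notion of order allows such a fit on a vanishing fraction of the sample.

**Definition 2.** A *pilot* is a uniformly random subset $P\subset S$ whose size is independent of the data and bounded by a deterministic $o(n)$. It may be empty. An estimator has *order $m$* if it has the form
$$\sum_{J\subset S\setminus P,\ |J|\le m}h_{P,J}(y_P,y_J),$$
where the kernels are measurable, have polynomial growth, and may depend arbitrarily on the covariates.

The unadjusted estimator has order one, and the estimator in Theorem 1 of ZWLZ has order two.

The next condition is needed only for the closed-form results.

**Assumption 2 (Incoherence).** $\sum_{i,j}W_{ij}^4=o(n)$.

Since $\sum_{i,j} W_{ij}^2\le n$, it suffices that $\max_{i,j}|W_{ij}|\to0$. This holds almost surely for i.i.d. Gaussian covariates with any nonsingular covariance. In that case $H$ is a uniformly distributed projection in $\mathbf 1^\perp$, and its entries have sub-Gaussian fluctuations of order $n^{-1/2}$.

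## 3 Higher-Order Adjustment: Statistical Intuition

It is easiest to design estimators under Bernoulli sampling and transfer them afterwards. For multi-affine polynomials $f=\sum_J\hat f(J)\prod_{j\in J}\zeta_j$, define
$$\langle f,f'\rangle_r=\sum_Jr^{|J|}\hat f(J)\hat f'(J).$$
This equals $\mathbb E ff'$ when $\zeta_j=t_j/\pi-1$ and the $t_j$ are independent Bernoulli$(\pi)$ variables. For a vector $f=(f_1,\dots,f_n)$ of polynomials, let $\Gamma(f)$ be its Gram matrix and let $\|f\|_r^2=\operatorname{tr}\Gamma(f)$. We write $f\approx f'$ if $\|f-f'\|_r^2=o(n)$.

A *scheme of order $m$* is a vector of weights $w_i=(1+\zeta_i)v_i$, where $v_i$ has degree at most $m-1$, has constant term one, and does not involve $\zeta_i$. Put $C(w)=\Gamma(w-\mathbf 1)$. Under Bernoulli sampling, $w^\top y$ uses only treated outcomes, has mean $n\bar\tau$, and has variance $y^\top C(w)y$.

The first lemma transfers schemes to complete randomization. A pilot removes negligible parts of their covariance matrices and selects the best scheme.

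**Lemma 1.** *Suppose Assumption 1 holds, and fix $m$ and $L$. For $l\le L$, let $w^l$ be schemes of order $m$ with $C(w^l)\precsim A_l$, where $A_l\succeq0$ is bounded. Then an exactly unbiased estimator of order $m$ attains $n^{-2}\min_ly^\top A_ly$.*

The second lemma shows that bounded order is enough. Tapering the expansion of any unbiased weights, as in Fejér summation, costs only $O(1/m)$.

**Lemma 2.** *Let $t_i$ be independent Bernoulli$(\pi')$ variables and $\zeta_i=t_i/\pi'-1$. Let $w(t)$ have covariance matrix $C$, with $\mathbb Ew_i=1$ and $w_i=0$ whenever $t_i=0$. Write $w_i=(1+\zeta_i)\sum_kv_{i,k}$, where $v_{i,k}$ is homogeneous of degree $k$ and free of $\zeta_i$. Then the scheme*
$$w_i^{(m)}=(1+\zeta_i)\sum_{k<m}(1-k/m)\,v_{i,k}$$
*satisfies $\operatorname{cov}(w^{(m)})\preceq C+(1-\pi')(I+\operatorname{diag}C)/m$.*

Under incoherence, the best schemes are explicit. Let $u_{i,0}=1$ and, for $k\ge1$,
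$$u_{i,k}=\sum H_{ij_1}H_{j_1j_2}\cdots H_{j_{k-1}j_k}\,\zeta_{j_1}\cdots\zeta_{j_k},\qquad b_{i,k}=\zeta_iu_{i,k-1}.$$
The sum runs over $j_1,\dots,j_k$ such that $i,j_1,\dots,j_k$ are distinct. These are design-based analogues of the chain kernels of Robins et al. (2008); related path statistics appear in Kong and Valiant (2018).

Given real numbers $\theta_1,\dots,\theta_{m-1}$, set $\theta_m=0$, $\gamma_0=1$ and $\gamma_k=-\theta_k\gamma_{k-1}$. The *chain scheme* is
$$w_i^\theta=(1+\zeta_i)\sum_{k=0}^{m-1}\gamma_ku_{i,k},\qquad\text{so that}\qquad w^\theta-\mathbf 1=\sum_{k=1}^m\gamma_{k-1}(b_k-\theta_ku_k). \tag{3}$$
The ZWLZ weights are the case $m=2$, $\theta_1=1$. We denote this scheme by $w^*$.

**Lemma 3.** *Under Assumptions 1 and 2, for each fixed $k\ge1$,*
$$u_k\approx Wb_k,\qquad \Gamma(b_k)\simeq r(r\beta)^{k-1}I,\qquad \|u_k\|_r^2=(r\beta)^kn+o(n).$$
*For each fixed $\theta$, we have $C(w^\theta)\simeq rA_\theta$, where*
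$$A_\theta=\sum_{k=1}^m\gamma_{k-1}^2(r\beta)^{k-1}(I-\theta_kW)^2 .$$

Each added order therefore cancels part of the noise created by the previous one, while creating some new noise. To optimize this trade-off, put, for $x\in[0,1]$,
$$\Delta=x-\alpha,\qquad q=\beta+(1-2\alpha)\Delta=\Delta^2+x(1-x)>0.$$
By (1), a centered $y$ with $R^2(y)=x$ satisfies $y^\top A_\theta y=\ell_\theta(x)\|y\|^2$. Here $\ell_\theta=1$ for $m=1$, and otherwise
$$\ell_{(\theta_1,\theta_2,\dots)}=1-2\theta_1\Delta+\theta_1^2\{q+r\beta\,\ell_{(\theta_2,\dots)}\}.$$
Minimizing from the innermost coefficient outward gives $\min_\theta\ell_\theta(x)=\rho_m(x)$, where
$$\boxed{\ \rho_1(x)=1,\qquad \rho_{m+1}(x)=1-\frac{(x-\alpha)^2}{(x-\alpha)^2+x(1-x)+r\alpha(1-\alpha)\rho_m(x)}\ } \tag{4}$$
The minimum is achieved at
$$\theta_k=\frac{\Delta}{q+r\beta\rho_{m-k}(x)},\qquad 1\le k<m. \tag{5}$$

The map $\Phi(\rho)=1-\Delta^2/(q+r\beta\rho)$ is nondecreasing and maps $[0,1]$ into itself. Hence $\rho_m(x)$ decreases, strictly if $x\ne\alpha$, to the largest fixed point
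$$\rho_\infty(x)=\frac{r\beta-q+\sqrt{(q-r\beta)^2+4r\beta x(1-x)}}{2r\beta}. \tag{6}$$
The convergence is uniform by Dini's theorem. The ZWLZ choice of $\theta$ gives
$$\rho_*(x)=(1+\alpha)^2-(1+2\alpha)x+r\beta.$$

## 4 Higher-Order Adjustment: Theoretical Results

### 4.1 Optimality for Arbitrary Covariates

**Theorem 1.** *Fix any sequence of covariate matrices and experiments satisfying Assumption 1.*

1. *For every risk curve $g$ and every $\varepsilon>0$ there is an integer $m$, depending only on $g$ and $\varepsilon$, with the following property. If some estimator attains $g$, then an exactly unbiased estimator of order $m$ attains*
$$\min\big[\{g(R^2)+\varepsilon\}V_0,\ \nu,\ \nu^\dagger\big].$$
2. *There is a single exactly unbiased estimator that attains $\nu$, $\nu^\dagger$, and every risk curve attained by any estimator.*

The unadjusted estimator attains $g\equiv1$. The estimator in part 2 thus has variance at most $\min(V_0,\nu,\nu^\dagger)+o(1/n)$ for bounded outcomes. Allowing bias, nonlinearity or unlimited computation cannot produce a better guarantee in terms of $R^2$.

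### 4.2 The Exact Minimax Variance at Every Order

For $1\le m\le\infty$, let $c_m=\max_{x\in[0,1]}\rho_m(x)/\rho_*(x)$. We say that every estimator has order $\infty$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $1\le m\le\infty$.*

1. *An exactly unbiased estimator of order $m$ attains*
$$\min\{\rho_m(R^2)V_0,\ c_m\nu,\ c_m\nu^\dagger\}.$$
*Here $c_2\le1$, and $c_m<1$ for every $m\ge3$.*
2. *If any estimator of order $m$, biased or not, attains a risk curve $g$, then $g(x)\ge\rho_m(x)$ for all $x\in[0,1]$.*

**Remark 1 (A threshold at $p=n_1$).** At $x=1$, recursion (4) gives
$$\frac1{\rho_m(1)}=\sum_{k=0}^{m-1}\Big\{\frac{\pi(1-\alpha)}{\alpha(1-\pi)}\Big\}^k .$$
So $\rho_m(1)$ vanishes geometrically if $\alpha<\pi$ and equals $1/m$ if $\alpha=\pi$. If $\alpha>\pi$, it tends to $(\alpha-\pi)/\{\alpha(1-\pi)\}$.

**Remark 2 (Assumption 2 cannot be dropped from Theorem 2).** Let $\pi=1/2$, and let the covariates indicate a partition of the units into pairs. Then $\alpha=1/2$ and all leverages are equal. Give each pair a common, independent $N(0,1)$ outcome, so that $R^2=1$. On average, $(1+o(1))n/8$ pairs contain no treated unit, and each adds $4$ to the posterior variance of $n\bar\tau$. Every attainable curve therefore has $g(1)\ge1/2$, whereas $\rho_\infty(1)=0$. Theorem 1 still applies to these covariates.

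### 4.3 Comparison with Earlier Proposals

Under Assumption 2, both $\nu$ and $\nu^\dagger$ equal $\{\rho_*(R^2)+o(1)\}V_0$ on a subspace of codimension $o(n)$; see Appendix B.2. This agrees with Corollary 1 of Lu et al. (2025). Table 1 compares $\rho_*$ with the optimal ratios.

**Table 1.** Variance relative to the unadjusted estimator for $\pi=1/2$, computed from the formulas of Section 3.

| $\alpha$ | $R^2$ | $\rho_*$ (ZWLZ, Lu et al.) | $\rho_2$ | $\rho_3$ | $\rho_\infty$ |
|---|---|---|---|---|---|
| 0.3 | 0.30 | 1.420 | 1 | 1 | 1 |
| 0.3 | 0.60 | 0.940 | 0.833 | 0.822 | 0.821 |
| 0.3 | 0.95 | 0.380 | 0.379 | 0.231 | 0.162 |
| 0.5 | 1 | 0.500 | 0.500 | 0.333 | 0 |

When $\alpha=\pi=1/2$, we have $\rho_\infty(x)=2\sqrt{x(1-x)}$ and $c_\infty=2/\sqrt5$. The leading variance of ZWLZ is then reduced by more than 10% for every outcome vector.

**Remark 3 (Related ideas).** For $0<x<1$, formula (6) says that $\lambda=r\rho_\infty$ solves
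$$\frac{x}{x/\alpha+\lambda}+\frac{1-x}{(1-x)/(1-\alpha)+\lambda}=\pi .$$
Equations of this kind are familiar from minimax ridge regression (Dicker, 2016) and from MANOVA laws for incoherent frames (Haikin et al., 2017; Kunisky, 2023). The link between polynomial degree and a scalar recursion resembles that in Montanari and Wein (2022).

Our proofs also borrow Gaussian priors for linear minimaxity (Pinsker, 1980), the coupling of Hájek (1960), unbiased subsample fitting (Sanguiao-Sande and Zhang, 2021), and dual certificates for low-degree estimation (Sohn and Wein, 2025). None of these results is needed as a black box.

## 5 Concluding Remarks

When $p\asymp n$, second-order adjustment is generally suboptimal, and exactly unbiased U-statistics of higher order close the gap.

Our results concern the mean squared error for a treatment-specific mean. We do not derive limit distributions or variance estimators. The lower bounds use the uniformity over $y\in\mathbb R^n$ in Definition 1, so they do not rule out gains from a known outcome range. The estimators are asymptotic constructions: their orders and tuning grids grow at unspecified slow rates, and Theorem 1 is an existence result. Practical tuning and the joint treatment of two arms remain open.

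## Appendix A. Proofs of the Lemmas in Section 3

The elementary Lemmas 4–6 used below are proved in Appendix C.

### A.1 Proof of Lemma 1

Write $C_l=C(w^l)\preceq A_l+E_l$ with $E_l$ negligible. In particular, $C_l$ is bounded. For the finitely many $n$ at which the construction below is undefined, use the unadjusted estimator.

*Step 1: an exceptional subspace.* Choose $\epsilon_n\to0$ such that $\|E_l\|_F^2/\epsilon_n^3=o(n)$ for all $l$. Obtain $\tilde A_l$ from $A_l$ by rounding its eigenvalues up to multiples of $\epsilon_n$. Let $Q_l$ project onto the smallest $\tilde A_l$-invariant subspace containing the eigenvectors of $E_l$ with eigenvalue above $\epsilon_n$.

These eigenvectors span at most $\|E_l\|_F^2/\epsilon_n^2$ dimensions, and $\tilde A_l$ has $O(1/\epsilon_n)$ distinct eigenvalues. Hence all $Q_l$ have rank at most some $d$ with $1\le d=o(n)$. Since $Q_l$ commutes with $\tilde A_l$,
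$$(I-Q_l)C_l(I-Q_l)\preceq\tilde A_l+\epsilon_nI\preceq A_l+2\epsilon_nI. \tag{7}$$

*Step 2: the pilot.* Put $\delta=(d/n)^{1/4}$, so that $\delta\to0$ and $\delta\ge n^{-1/4}$. Draw $|P|$ from the Binomial$(n,\delta)$ law conditioned to be at most $2\delta n$. Marginally, $P$ is a Bernoulli$(\delta)$ subset of $[n]$ conditioned on an event of probability at least $1/2$. This conditioning at most doubles expectations of nonnegative variables, so we compute without it. Given $P$, the set $S\setminus P$ is a simple random sample from $[n]\setminus P$.

Define
$$\tilde y_i=\frac{y_i1\{i\in P\}}{\delta},\qquad \mu^l=Q_l\tilde y,\qquad \hat a_l=\tilde y^\top A_l\tilde y-(1-\delta)\sum_i(A_l)_{ii}\tilde y_i^2 .$$
Write $\tilde y_i=y_i(1+\xi_i)$, where the $\xi_i$ are independent, centered, and of variance at most $1/\delta$. Dropping the index $l$,
$$\hat a-y^\top Ay=\sum_i\xi_iy_i\{2(Ay)_i-A_{ii}y_i\}+\sum_{i\ne j}A_{ij}y_iy_j\xi_i\xi_j .$$
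Its second moment is at most
$$\|A\|_{\rm op}^2\Big\{\frac9\delta\|y\|^2\max_iy_i^2+\frac2{\delta^2}\sum_iy_i^4\Big\}=O(n^{-1/4})N(y)^2. \tag{8}$$

Let $e^l$ be $y-\mu^l$ with its coordinates in $P$ set to zero. Since $\sum_i(Q_l)_{ii}^2\le d$, Cauchy–Schwarz gives
$$\mathbb E\|e^l-(I-Q_l)y\|^2\le\delta\|y\|^2+\delta^{-1}\sum_i(Q_l)_{ii}y_i^2\le2\delta N(y). \tag{9}$$

*Step 3: the estimator.* Let $\hat l$ minimize $\hat a_l$. Let $f$ be the polynomial $\sum_ie_i^{\hat l}w_i^{\hat l}$ with $\zeta_j$ set to zero for $j\in P$. With $\mathbb U$ the map of Lemma 5 for the population $[n]\setminus P$, define
$$n\hat\tau=\sum_{i\in P}y_i+\sum_{i\notin P}\mu_i^{\hat l}+\mathbb Uf .$$
Each $w_i^{\hat l}$ is divisible by $1+\zeta_i$, so $\hat\tau$ uses only treated outcomes and has order $m$.

The constant term of $f$ is $\sum_ie_i^{\hat l}$. Lemma 5 therefore gives $\mathbb E(\hat\tau\mid P)=\bar\tau$. Setting variables to zero only deletes coefficients, so the same lemma gives, uniformly in $P$ and $y$,
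$$n^2\operatorname{var}(\hat\tau\mid P)\le(1+o(1))\,(e^{\hat l})^\top C_{\hat l}\,e^{\hat l}.$$
By (7) and (9), the expectation of the right side is at most $\mathbb E\,y^\top A_{\hat l}y+o(1)N(y)$. Finally,
$$y^\top A_{\hat l}y\le\min_ly^\top A_ly+2\max_l|\hat a_l-y^\top A_ly|,$$
and (8) completes the proof. ∎

### A.2 Proof of Lemma 2

Fix $y$, and put
$$B_k=\sum_iy_i\zeta_iv_{i,k-1},\qquad Z_k=B_k+\sum_iy_iv_{i,k}.$$
Then $Z_k$ is the degree-$k$ part of $w^\top y$. For $1\le k\le m$, the degree-$k$ part of $(w^{(m)})^\top y$ is
$$Z_k'=\Big(1-\frac km\Big)Z_k+\frac km\cdot\frac{B_k}{k},$$
and all higher parts vanish. Let $r'=(1-\pi')/\pi'$. Convexity and Lemma 4(a) give
$$\mathbb EZ_k'^2\le\mathbb EZ_k^2+\frac{\mathbb EB_k^2}{mk}\le\mathbb EZ_k^2+\frac{r'}m\sum_iy_i^2\,\mathbb Ev_{i,k-1}^2 .$$
Sum over $k$ and use $\sum_k\mathbb Ev_{i,k}^2=\pi'\mathbb Ew_i^2=\pi'(1+C_{ii})$. ∎

### A.3 Proof of Lemma 3

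Let $\Pi_l$ retain the monomials that contain $\zeta_l$. From the definitions,
$$u_{i,k}=(Wb_k)_i-d_{i,k},\qquad d_{i,k}=\Pi_i(Wb_k)_i .$$
The symmetric matrix $T=(W_{ij}^2)$ has nonnegative entries and row sums at most one. Thus $\|T\|_{\rm op}\le1$, and Assumption 2 says that $T$ is negligible.

By Lemma 4(a) and induction,
$$\|u_{i,k}\|_r^2+\|d_{i,k}\|_r^2=\|(Wb_k)_i\|_r^2\le kr\sum_jT_{ij}\|u_{j,k-1}\|_r^2\le k!\,r^k .$$
Another application of Lemma 4(a) shows that $\Gamma(b_k)$ and $\Gamma(d_k)$ are bounded. Hence $\Gamma(u_k)$ is bounded too.

Define $F^{(k)}_{il}=\|\Pi_l(Wb_k)_i\|_r^2$ and $F^{(0)}=0$. Lemma 4(a) yields
$$F^{(k)}_{il}\le kT_{il}\|b_{l,k}\|_r^2+kr\sum_{j\ne l}T_{ij}F^{(k-1)}_{jl}.$$
So $F^{(k)}$ is entrywise at most a constant times $T+\dots+T^k$, and $\|F^{(k)}\|_F^2=o(n)$. In particular $\|d_k\|_r^2=\operatorname{tr}F^{(k)}=o(n)$, which proves $u_k\approx Wb_k$.

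We next use a general fact: if $f\approx f'$ and both Gram matrices are bounded, then $\Gamma(f)\simeq\Gamma(f')$. To see this, regard $f$ as the operator $y\mapsto\sum_i y_if_i$ and write
$$f^*f-f'^*f'=f^*(f-f')+(f-f')^*f'.$$

For $i\ne j$, a monomial common to $b_{i,k}$ and $b_{j,k}$ contains both $\zeta_i$ and $\zeta_j$. Therefore
$$|\langle b_{i,k},b_{j,k}\rangle_r|\le\frac r2\big(F^{(k-1)}_{ij}+F^{(k-1)}_{ji}\big),$$
and it follows that $\Gamma(b_k)\simeq\operatorname{diag}\Gamma(b_k)=r\operatorname{diag}\Gamma(u_{k-1})$.

We have $\Gamma(b_1)=rI$. Also $\sum_iW_{ii}^2\le(n\sum_iW_{ii}^4)^{1/2}=o(n)$, so (1) gives $\operatorname{diag}(W^2)\simeq\beta I$. If $\Gamma(b_k)\simeq r(r\beta)^{k-1}I$, then
$$\operatorname{diag}\Gamma(u_k)\simeq\operatorname{diag}\{W\Gamma(b_k)W\}\simeq(r\beta)^kI .$$
Induction proves the claims about $\Gamma(b_k)$ and $\|u_k\|_r^2$.

Finally, the terms of (3) have distinct degrees and are orthogonal. Since $b_k-\theta_ku_k\approx(I-\theta_kW)b_k$, we obtain $C(w^\theta)\simeq rA_\theta$. ∎

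## Appendix B. Proofs of the Theorems in Section 4

Let $B$ and $B^\dagger$ be the positive semidefinite matrices of the quadratic forms $n^2\nu$ and $n^2\nu^\dagger$. For every $H$, expanding the scheme $w^*$ gives
$$y^\top C(w^*)y=r\|y-H^\circ y\|^2+r^2\sum_{i<j}H_{ij}^2(y_i+y_j)^2 .$$
This form is bounded. Comparing it with (2), and noting that centering is a rank-one change, we get
$$B\simeq B^\dagger\simeq C(w^*). \tag{10}$$

### B.1 Proof of Theorem 1

Suppose some estimator attains $g$. After increasing $g$ by at most $\varepsilon$, we may assume that $g$ is Lipschitz. Put $H_1=H$ and $H_0=I-H-\mathbf 1\mathbf 1^\top/n$. The function
$$G(u,v)=r(u+v)\,g\{u/(u+v)\},\qquad G(0,0)=0,$$
is Lipschitz on $[0,\infty)^2$. For some $\eta_n\to0$, our hypothesis reads
$$n^2\mathbb E(\hat\tau-\bar\tau)^2\le G(y^\top H_1y,y^\top H_0y)+\eta_nN(y)\quad\text{for all }y. \tag{11}$$
Fix $x\in(0,1)$, and write $x_1=x$ and $x_0=1-x$.

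*Step 1: reduction to linear weights.* Consider all maps $S\mapsto w(S)\in\mathbb R^n$ with $w(S)$ supported on $S$. Define
$$M(w)=\mathbb E(w-\mathbf 1)(w-\mathbf 1)^\top,\qquad \mathcal B(K)=\inf_w\operatorname{tr}KM(w)\quad(K\succeq0).$$
Under the prior $y\sim N(0,K)$, the posterior mean of $n\bar\tau$ is linear in $y_S$. Hence $\mathcal B(K)$ is the Bayes risk for estimating $n\bar\tau$.

Under this prior, $\operatorname{var}(y^\top H_jy)\le2\|K\|_F^2$ and $\mathbb EN(y)\le\sqrt{3n}\,\|\operatorname{diag}K\|_F$. Integrating (11) gives, for a constant $c$,
$$\mathcal B(K)\le G(\operatorname{tr}KH_1,\operatorname{tr}KH_0)+\sigma(K),\qquad \sigma(K)=c\|K\|_F+\eta_n\sqrt{3n}\,\|\operatorname{diag}K\|_F .$$

Let $t(K)=\max_j\operatorname{tr}(KH_j)/x_j$. By adding to $K$ a nonnegative multiple $sH_j$ of one projection, we can make the two traces equal to $x_1t(K)$ and $x_0t(K)$. This does not decrease $\mathcal B$. Both projections have rank proportional to $n$, so
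$$\|sH_j\|_F\le t(K)/\sqrt{\operatorname{tr}H_j}=O(n^{-1/2})\,t(K).$$
Since $\sigma$ is a norm, there is a sequence $\epsilon_n\to0$, independent of $K$, such that
$$\mathcal B(K)\le r\{g(x)+\epsilon_n\}\,t(K)+\sigma(K)\quad\text{for all }K\succeq0. \tag{12}$$

Let $\mathcal S$ be the compact convex set of matrices $A+D+E$ with
$$A=r(a_1H_1+a_0H_0),\qquad a_0,a_1\ge0,\qquad a_1x_1+a_0x_0\le g(x)+\epsilon_n, \tag{13}$$
where $D$ is diagonal with $\|D\|_F\le\eta_n\sqrt{3n}$ and $E$ is symmetric with $\|E\|_F\le c$. The right side of (12) equals $\max_{M\in\mathcal S}\operatorname{tr}KM$.

The set $\mathcal M=\{M:M\succeq M(w)\text{ for some }w\}$ is convex because $M(\cdot)$ is matrix convex. It is closed because $\operatorname{tr}M(w)$ is coercive on the finite-dimensional space of weights.

If $\mathcal M$ and $\mathcal S$ were disjoint, some symmetric $K$ would satisfy $\inf_{\mathcal M}\operatorname{tr}KM>\max_{\mathcal S}\operatorname{tr}KM$. Finiteness of the infimum forces $K\succeq0$, which contradicts (12). Thus there are weights $w$ with $M(w)\preceq A+D+E$ for some $A,D,E$ as above.

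*Step 2: removal of the bias.* Let $S'$ be a Bernoulli$(\pi')$ sample, with $\pi'=n_1/n+n^{-1/4}$. Let $w'(S')$ be the average of $w(S)$ over the $n_1$-subsets of $S'$, or zero if there are none. By the inequalities of Jensen and Hoeffding,
$$M':=\mathbb E(w'-\mathbf 1)(w'-\mathbf 1)^\top\preceq A+D+E+e^{-2\sqrt n}\mathbf 1\mathbf 1^\top .$$

Discard the $o(n)$ indices with $D_{ii}>1$. The remaining principal submatrix of $M'$ is bounded, so the corresponding part of $\mathbb Ew'-\mathbf 1$ has bounded norm. Discard also the $O(\sqrt n)$ remaining indices with $|\mathbb Ew_i'-1|>n^{-1/4}$. Let $\Pi$ be the coordinate projection onto the retained indices. The positive part of $\Pi D\Pi$ is negligible and $\Pi A\Pi\simeq A$. Therefore $\Pi M'\Pi\precsim A$.

Set $w_i''=w_i'/\mathbb Ew_i'$ on retained indices and $w_i''=1\{i\in S'\}/\pi'$ on the others. These weights have mean one and are supported on $S'$. Their covariance matrix $C''$ is bounded, because both of its diagonal blocks are. Consequently,
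$$C''\simeq\Pi C''\Pi\simeq\Pi\operatorname{cov}(w')\Pi\preceq\Pi M'\Pi\precsim A .$$

*Step 3: reduction to order $m$.* Put $\Lambda_x=\{g(x)+1\}/\min(x,1-x)$. For large $n$ we have $A\preceq r\Lambda_xI$, so $\operatorname{diag}C''\precsim r\Lambda_xI$. Since $\Lambda_x\ge1$, we also have $(1-\pi)(1+r\Lambda_x)\le r\Lambda_x$. Lemmas 2 and 4(b) now give a scheme $w^x$ of order $m$ with
$$C(w^x)\precsim A+\frac{r\Lambda_x}{m}(H_0+H_1). \tag{14}$$

*Step 4: adaptation.* If $R^2(y)=z$, then (13) implies
$$y^\top Ay\le r\|y_c\|^2\{g(x)+\epsilon_n\}\max\Big\{\frac zx,\frac{1-z}{1-x}\Big\}.$$
For every $z\in[0,1]$, some $x\in(0,1)$ satisfies
$$g(x)\max\{z/x,(1-z)/(1-x)\}<g(z)+\varepsilon .$$
Indeed, take $x=z$ in the interior and $x$ close to $z$ at the endpoints. This condition is open in $z$. Finitely many values of $x$, determined by $g$ and $\varepsilon$, therefore serve for all $z$.

Take $m\ge2$ with $m\ge\Lambda_x/\varepsilon$ for each of these values. Apply Lemma 1 to the schemes (14), and to $w^*$ with each of the bounds $B$ and $B^\dagger$ from (10). This proves part 1 with $3\varepsilon$ in place of $\varepsilon$.

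For part 2, choose a sequence $g_1,g_2,\dots$ that is uniformly dense among the attainable risk curves. Pool the schemes constructed for $g_1,\dots,g_j$ with tolerance $1/j$, apply Lemma 1, and then apply Lemma 6. The resulting unbiased estimator attains $\nu$, $\nu^\dagger$ and every $g_i$. Since $n^2V_0=O(N(y))$, the set of curves attained by one estimator is closed under uniform limits. ∎

### B.2 Proof of Theorem 2, Part 1

First let $m<\infty$, and put $A_*=(I-W)^2+r\beta I$. By (10) and Lemma 3, both $B-rA_*$ and $B^\dagger-rA_*$ are negligible.

Let $U$ be spanned by $\mathbf 1$ and by the eigenvectors of these two matrices whose eigenvalues exceed $\epsilon_n$ in absolute value. If $\epsilon_n\to0$ slowly enough, then $\dim U=o(n)$. Let $Q$ project onto $U+HU$. It has rank $o(n)$ and commutes with $H$, hence with every $A_\theta$.

The vector $y'=(I-Q)y=(I-Q)y_c$ is centered, and
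$$y'^\top A_\theta y'\le y_c^\top A_\theta y_c . \tag{15}$$
Moreover, $\|(B-rA_*)y'\|\le\epsilon_n\|y\|$ and $(Qy)^\top A_*y'=0$. As $B\succeq0$,
$$y^\top By\ge y'^\top By'+2(Qy)^\top By'\ge r\,y'^\top A_*y'-3\epsilon_n\|y\|^2 . \tag{16}$$
The same holds for $B^\dagger$.

Lemma 3 gives $C(w^\theta)\simeq r(I-Q)A_\theta(I-Q)$. Apply Lemma 1 with these matrices, using the coefficients (5) on a finite grid of values of $x$. The coefficients are continuous in $x$. Refining the grid by Lemma 6 therefore gives an exactly unbiased estimator of order $m$ that attains
$$\frac r{n^2}\min_\theta y'^\top A_\theta y'=\frac r{n^2}\,\rho_m(R^2(y'))\,\|y'\|^2 .$$
By (15), it attains $\rho_m(R^2(y))V_0$. The displayed bound is also at most $c_mrn^{-2}y'^\top A_*y'$. By (16), the estimator thus attains $c_m\nu$ and $c_m\nu^\dagger$.

The case $m=\infty$ follows from Lemma 6 and the uniform convergence of $\rho_m$.

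Finally, $\rho_2\le\rho_*$ because $\rho_2$ is a minimum over $\theta_1$. For $x\ne\alpha$ we have $\rho_3(x)<\rho_2(x)$, while $\rho_3(\alpha)=1<1+\beta/\pi=\rho_*(\alpha)$. Compactness gives $c_m\le c_3<1$ for $m\ge3$. ∎

### B.3 Proof of Theorem 2, Part 2

By continuity, it suffices to treat $x\in(0,1)$. Define
$$K=I+\frac\Delta\beta W=\frac x\alpha H+\frac{1-x}{1-\alpha}(I-H),$$
and take the prior $y\sim N(0,K+\mathbf 1\mathbf 1^\top)$. Then $\|y_c\|^2/n\to1$ and $\|Hy\|^2/n\to x$ in $L^2$, and $\mathbb EN(y)=O(n)$. If $\hat\tau$ attains $g$, the integrated risk of $n\hat\tau$ is thus at most $rg(x)n+o(n)$.

*Step 1: linearization.* Fix the assignment and the auxiliary randomness. Let $w^\top y$ be the projection of $n\hat\tau$ onto the linear forms in $y$, in $L^2$ of the prior. The target is linear, so this does not increase the integrated risk:
$$\mathbb E(w-\mathbf 1)^\top K(w-\mathbf 1)+\mathbb E(\mathbf 1^\top w-n)^2\le rg(x)n+o(n). \tag{17}$$
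In particular, $\mathbb E\|w\|^2=O(n)$ and $\mathbb E\mathbf 1^\top w=n+o(n)$.

For a Gaussian vector, the projection of a function of $y_J$ is a linear form in $y_J$. Hence $w$ is supported on $S$. If $\hat\tau$ has finite order $m$, projecting each kernel shows that, for $i\notin P$,
$$w_i=\sum_{J\subset S\setminus P,\ J\ni i,\ |J|=m}h_{P,J,i}, \tag{18}$$
with real coefficients that do not depend on $S$. Here we have spread each term with $|J|<m$ equally over its $m$-element supersets in $S\setminus P$. Their number depends only on $|P|$ and $|J|$.

*Step 2: coupling.* Take $P=\emptyset$ for an unrestricted estimator. Draw $P$ from its marginal law. Independently, draw a Bernoulli$(\pi')$ set $S'$, with $\pi'=n_1/n+n^{-1/4}$. The event
$$\Omega=\{n_1\le|S'|\le n_1+2n^{3/4}\}$$
has probability at least $1-2e^{-2\sqrt n}$.

Choose $S\setminus P$ uniformly, with size $n_1-|P|$, from $S'\setminus P$ on $\Omega$ and from $[n]\setminus P$ otherwise. By symmetry, $(P,S)$ has the required law. From now on, evaluate polynomials at $\zeta_i=1\{i\in S'\}/\pi'-1$.

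The weights $\bar w_i=w_i1\{i\notin P\}1_\Omega$ are supported on $S'$. For any deterministic vector $f$ of polynomials of bounded degree with $\|f\|_r^2=O(n)$,
$$\mathbb E(w-\bar w)^\top f=o(n). \tag{19}$$
Indeed, $P$ is independent of $S'$ and $\Pr(i\in P)=o(1)$ uniformly in $i$. Together with Lemma 4(b), this gives $\mathbb E\sum_if_i^2(1\{i\in P\}+1_{\Omega^c})=o(n)$. Cauchy–Schwarz then proves (19).

*Step 3: a dual certificate.* Fix a finite $m$, take $\theta$ from (5), and put $Z=w^\theta-\mathbf 1$. By (1), (4) and (5), for $k<m$,
$$K(I-\theta_kW)=(1-\theta_k\Delta)I+\frac{\Delta-\theta_kq}{\beta}W=\rho_{m-k+1}I+r\rho_{m-k}\theta_kW .$$
Substitute this into (3) and use $u_k\approx Wb_k$. With $s=\sum_{k=0}^{m-1}\gamma_k\rho_{m-k}u_k$, we obtain
$$KZ\approx r\rho_m\mathbf 1+\big((\zeta_i-r)s_i\big)_{i\le n}+\gamma_{m-1}\frac\Delta\beta\,u_m. \tag{20}$$

Whenever $\bar w_i\ne0$, we have $\zeta_i-r=(1-\pi')/\pi'-r=o(1)$. The middle term of (20) therefore contributes $o(n)$ to $\mathbb E\bar w^\top KZ$. Using (19) and $\mathbb EZ=0$, we get
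$$\mathbb E(w-\mathbf 1)^\top KZ=r\rho_mn+\gamma_{m-1}\frac\Delta\beta\,\mathbb E\bar w^\top u_m+o(n).$$
Lemmas 3 and 4(b) also give
$$\mathbb EZ^\top KZ=r\operatorname{tr}KA_\theta+o(n)=r\rho_mn+o(n).$$
Apply $a^\top Ka\ge2a^\top KZ-Z^\top KZ$ with $a=w-\mathbf 1$ in (17). This yields
$$rg(x)\ge r\rho_m(x)+\frac{2\gamma_{m-1}\Delta}{\beta n}\,\mathbb E\bar w^\top u_m+o(1). \tag{21}$$

*Step 4: estimators of finite order $m$.* Let $f_i$ be the sum (18) with $S'$ in place of $S$, and let $f_i=0$ for $i\in P$. Then
$$\mathbb E(\bar w\mid P,S')=1_\Omega\,\kappa f,\qquad \kappa=\frac{(n_1-|P|)_m}{(|S'\setminus P|)_m},$$
where $\kappa=1+o(1)$ uniformly on $\Omega$. Jensen's inequality gives $\mathbb E\|f\|^21_\Omega=O(n)$. Applying Lemma 4(b) conditionally on $P$ gives $\mathbb E\|f\|^21_{\Omega^c}=o(1)\mathbb E\|f\|^2$. Hence $\mathbb E\|f\|^2=O(n)$ and
$$\mathbb E\bar w^\top u_m=\mathbb Ef^\top u_m+o(n).$$

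Given $P$, each $f_i$ is $1\{i\in S'\}$ times a polynomial of degree at most $m-1$ in the other variables. In contrast, $u_{i,m}$ is homogeneous of degree $m$ in those other variables. Thus $\mathbb Ef_iu_{i,m}=0$, and (21) proves $g(x)\ge\rho_m(x)$.

*Step 5: unrestricted estimators.* The map $\Phi$ is concave, and $\Phi(0)=x(1-x)/q>0$. Therefore
$$0<\Phi(0)\le\rho_\infty\{1-\Phi'(\rho_\infty)\},$$
so $\omega:=\Phi'(\rho_\infty)<1$. By (5) and concavity, $r\beta\theta_k^2=\Phi'(\rho_{m-k})\le\omega$ for $k<m$. Lemma 3 then gives
$$\gamma_{m-1}^2\|u_m\|_r^2\le r\beta\,\omega^{m-1}n+o(n).$$
Inequality (21) holds for every fixed $m$. By Cauchy–Schwarz, $g(x)\ge\rho_m(x)-c\,\omega^{(m-1)/2}$, with $c$ independent of $m$. Let $m\to\infty$. ∎

## Appendix C. Preparatory Technical Results

**Lemma 4.** *(a) Suppose each $f_j$ has degree at most $k$ and all its monomials contain $\zeta_j$. Then $\|\sum_jf_j\|_r^2\le k\sum_j\|f_j\|_r^2$, for every $r>0$.*

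*(b) Fix $m$ and let $\pi'\to\pi$. Uniformly over polynomials $f$ of degree at most $m$, evaluated under Bernoulli$(\pi')$ sampling,*
$$\mathbb Ef^2=(1+o(1))\|f\|_r^2,\qquad \sup|f|+\sum_J|\hat f(J)|=O(n^{m/2})\|f\|_r .$$

*Proof.* In (a), each monomial receives contributions from at most $k$ indices $j$, so Cauchy–Schwarz applies coefficient by coefficient. In (b), $\mathbb Ef^2=\|f\|_{r'}^2$ with $r'=(1-\pi')/\pi'\to r$. The second claim holds because there are $O(n^m)$ monomials, all uniformly bounded. ∎

**Lemma 5.** *Let $S$ be a uniform $n_1$-subset of $[n]$, with $n_1/n\to\pi$. Write a polynomial of degree at most a fixed $m\le n_1$ as $f=\sum_Jc_J\prod_{j\in J}(1+\zeta_j)$, and define*
$$\mathbb Uf=\sum_{J\subset S}c_J\frac{(n)_{|J|}}{(n_1)_{|J|}} .$$
*Then $\mathbb E\,\mathbb Uf=\hat f(\emptyset)$. Uniformly in $f$,*
$$\operatorname{var}(\mathbb Uf)\le(1+o(1))\|f-\hat f(\emptyset)\|_r^2 .$$

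*Proof.* The mean is $\sum_Jc_J=\hat f(\emptyset)$. Since $\mathbb U1=1$, we may assume that it is zero. Put $\pi'=n_1/n-n^{-1/4}$, let $p_k$ be the Binomial$(n,\pi')$ probabilities, and set
$$F_k=\sum_{J\subset S}c_J\,\pi'^{-|J|}\frac{(k)_{|J|}}{(n_1)_{|J|}} .$$
The identity $\sum_kp_k(k)_j=(n)_j\pi'^j$ gives $\mathbb Uf=\sum_kp_kF_k$.

For $k\le n_1$, the quantity $F_k$ is the average of $f$ over the $k$-subsets $S'\subset S$, evaluated at $\zeta_j=1\{j\in S'\}/\pi'-1$. By Jensen's inequality, the second moment of $\sum_{k\le n_1}p_kF_k$ is at most that of $f$ under Bernoulli$(\pi')$ sampling. By Lemma 4(b), this is $(1+o(1))\|f\|_r^2$.

For the remaining terms, $\sum_J|c_J|\le2^m\sum_J|\hat f(J)|$. Lemma 4(b) therefore gives $|F_k|=O(n^{m/2})\|f\|_r$. Hoeffding's inequality gives $\sum_{k>n_1}p_k\le e^{-2\sqrt n}$. These terms thus sum to $o(\|f\|_r)$, uniformly in $S$. ∎

**Lemma 6.** *Suppose that, for each $j$, the exactly unbiased estimators $\hat\tau_n^{(j)}$ attain $G_n^{(j)}$. Then for some $j_n\to\infty$, the estimators $\hat\tau_n^{(j_n)}$ are exactly unbiased and attain $G_n^{(j_n)}$. They have order $m$ if every $\hat\tau^{(j)}$ does.*

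*Proof.* Choose increasing integers $k_j$ such that, for $n\ge k_j$, the remainder coefficient and the maximal pilot fraction of $\hat\tau_n^{(j)}$ are at most $1/j$. Set $j_n=j$ for $k_j\le n<k_{j+1}$. ∎
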